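# The Effective Number of Platforms in High-Dimensional Data Integration under Unknown Cross-Platform Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-platform multivariate regression, the same $n$ objects are measured on $k$ platforms, so the errors of different platforms are dependent in an unknown way. We ask how many independent platforms such a collection is worth. For Gaussian designs, the answer is $k\gamma(G)$. Here $G$ is the correlation matrix of the platforms' readings of a predictor, and $\gamma(G)$ is the minimax probability of identifying one of $k$ pure quantum states with Gram matrix $G$. With $m$ responses and $s$ active predictors out of $p$, the minimax risk over all couplings of the errors has order $s\{km+\log(p/s)/\gamma\}/n$. When the second term dominates, the risk is asymptotically exactly $2s\log(p/s)/(n\gamma)$. A polynomial-time estimator attains these bounds without estimating the cross-platform covariance, even for $k>n$. We also find the sharp threshold for support recovery. Finally, we show that the penalized composite likelihood estimator, however it is tuned, can lose a factor of order $\min\{k,\log(p/s)/m\}$.

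**Keywords:** multi-platform; group sparsity; unknown dependence; minimax risk; quantum state discrimination

## 1. Introduction

Data integration rests on the idea that platforms with a common set of active predictors can share the cost of finding it. Qin, Zhang, Gao and Wu [1], building on Ref. [2], studied a model in which each object is sent to $k$ platforms. Every platform returns its own readings of $p$ predictors and $m$ responses. This is a system of seemingly unrelated regressions [3] whose cross-platform dependence is left unspecified. Their MM-HLR estimator combines a marginal composite likelihood with a sparse group Lasso penalty. With $s$ active predictors, their bound on the total prediction error has order at least $ks\log(pmk)/n$, so it charges the search cost $\log p$ to every platform.

For independent errors, this cost is paid only once. Ref. [4] proved upper and lower bounds of orders $s(k+\log p)/n$ and $s\{k+\log(p/s)\}/n$ for $m=1$, and Refs. [5,6] found support recovery thresholds for the group Lasso. For one platform and one response, the sharp minimax risk is $2s\log(p/s)/n$ [7,8], and the sharp selection threshold in the sequence model is given in Ref. [9]. For dependent tasks, Ref. [10] obtained rates when the dependence graph has bounded degree, and Ref. [11] estimated the noise covariance. In a low-dimensional setting, Ref. [12] showed that under worst-case correlation it is optimal to select among sources, with no gain from averaging them.

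These results leave open whether the gain from integration survives unknown dependence. We show that the answer is determined by how the designs of the platforms differ. It is given by a constant $\gamma(G)\in[1/k,1]$ from quantum detection theory [13,14]. We obtain the minimax rate, its sharp constant in two regimes, and the sharp support recovery threshold. To our knowledge, these are the first such results under unrestricted cross-platform dependence. For example, 100 platforms whose readings have pairwise correlation $1/2$ are worth about 59 independent platforms. MM-HLR, in the worst case, extracts the value of fewer than two.

Several ingredients are known. We use the duality of Ref. [13] and the square-root measurement [15]. The passage from couplings to Loewner upper bounds in Lemma A1 has a log-determinant counterpart in Gaussian information decomposition [16,17]. Debiasing on a second subsample follows Ref. [18], and testing along a direction learned from separate data is as in Ref. [19]. The block prior in our lower bound is standard [7]. Our analysis of MM-HLR adapts the "noise barrier" and "large signal bias" arguments of Ref. [20].

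Section 2 defines $\gamma(G)$ and the estimator. Section 3 states the main theorems, Section 4 evaluates them in examples, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2. Methodology

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\preceq$ for the Loewner order. A tuple $M=(M_1,\dots,M_k)$ of $d\times m$ matrices is identified with a $d\times km$ matrix.

### 2.1. Model Setup

The model of Ref. [1] is
$$Y_i=X_iB_i+E_i,\qquad i=1,\dots,k,\tag{1}$$
where $X_i\in\mathbb R^{n\times p}$, $B_i\in\mathbb R^{p\times m}$, and the rows of $E_i$ are independent $N_m(0,\Sigma_i)$ vectors. Let $X_i^{(r)}$ be column $r$ of $X_i$, and let $\theta_i^{(r)}\in\mathbb R^m$ be row $r$ of $B_i$. Put $\Theta^{(r)}=(\theta_i^{(r)})_i\in\mathbb R^{km}$ and $S=\{r:\Theta^{(r)}\ne0\}$, with $|S|\le s$. We use the prediction error of Ref. [1] and the corresponding estimation error,
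$$\mathrm{PE}=\frac1n\sum_i\|X_i(\hat B_i-B_i)\Sigma_i^{-1/2}\|_F^2,\qquad \mathrm{EE}=\sum_i\|(\hat B_i-B_i)\Sigma_i^{-1/2}\|_F^2 .$$

Let $G$ be the $k\times k$ correlation matrix of the $k$ readings of one standardized predictor on one object, and let $q$ be its rank. Write $G=\Gamma^\top\Gamma$ with $\Gamma=(g_1,\dots,g_k)\in\mathbb R^{q\times k}$, so that the $g_i$ are unit vectors. Then $X_i^{(r)}=W^{(r)}g_i$ for a unique matrix $W^{(r)}\in\mathbb R^{n\times q}$, which can be computed from the designs.

### 2.2. Information under Unknown Dependence

A *split* of $\mathbb R^d$ is a tuple $\Pi=(\Pi_1,\dots,\Pi_k)$ of positive semidefinite matrices with $\sum_i\Pi_i=I_d$. If $d=n$ and the $\Pi_i$ are diagonal projections, a split assigns each object to one platform. General splits divide the sample along arbitrary directions. Define
$$\|M\|_\sharp^2=\max_\Pi\sum_i\operatorname{tr}(M_i^\top\Pi_iM_i).\tag{2}$$
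This is a norm, because it is a maximum of seminorms and dominates each $\|M_i\|_F$. Call a linear functional $\phi$ *contractive* if $|\phi(\cdot)|\le\|\cdot\|_\sharp$. Every $M$ has a contractive $\phi$ with $\phi(M)=\|M\|_\sharp$.

In quantum detection theory, a split is a measurement. If $\|M\|_F=1$, then (2) is the best probability of identifying a state drawn from the ensemble $(M_iM_i^\top)_i$ [13]. The same quantity governs model (1). Let $\mathcal V$ be the set of positive definite $km\times km$ matrices whose $k$ diagonal blocks equal $I_m$.

**Proposition 1.** *Fix arbitrary designs, the $\Sigma_i$, and two parameters $B^0,B^1$. Put $M_i=X_i(B_i^1-B_i^0)\Sigma_i^{-1/2}$. Suppose that the rows of $(E_i\Sigma_i^{-1/2})_i$ are independent $N(0,V)$ vectors, with $V\in\mathcal V$ unknown. Then the minimax error probability for testing $B^0$ against $B^1$ equals $\Phi(-\|M\|_\sharp/2)$, where $\Phi$ is the standard normal distribution function.*

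For $\Theta=(\theta_i)_i\in\mathbb R^{km}$, put $M(\Theta)=(g_i\theta_i^\top)_i$ and define
$$\|\Theta\|_G^2=\|M(\Theta)\|_\sharp^2=\max_\Pi\sum_i\|\theta_i\|^2g_i^\top\Pi_ig_i,\qquad \gamma=\gamma(G)=\max_\Pi\min_i g_i^\top\Pi_ig_i .\tag{3}$$
Thus $\gamma$ is the minimax probability of identifying one of the pure states $g_1,\dots,g_k$ [14]. It is the value of a semidefinite program. From a split attaining $\gamma$, define
$$a_i=\Pi_ig_i/(g_i^\top\Pi_ig_i),\qquad\text{so that } a_i^\top g_i=1 .$$

### 2.3. Algorithm

Put $L=\log(p/s)$, $\ell=\log(pkn)$, $\eta=s(m+\ell)/n$ and $\delta=\eta^{1/5}$. Let $C_2$ bound the eigenvalues of the $\Sigma_i$. Divide the objects into blocks $0,1,2$ of sizes
$$n_0=\lceil n\sqrt\eta\rceil,\quad n_1=n_0+\lfloor\alpha(n-3n_0)\rfloor,\quad n_2=n-n_0-n_1,\qquad \alpha=\frac{\sqrt{km}}{\sqrt{km}+\sqrt{2L/\gamma}}.$$

**Step 1 (pilot).** On block 0, for each platform separately, let $\tilde B_i$ minimize
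$$\frac1{2n_0}\|Y_i-X_iB_i\|_F^2+\lambda_0\sum_r\|\theta_i^{(r)}\|,\qquad \lambda_0=30\sqrt{C_2(m+\ell)/n_0}.$$
Let $\hat\Sigma_i$ be the second-moment matrix of the residuals. If some $\hat\Sigma_i$ is singular, output zero. Otherwise put $\tilde\vartheta_i^{(r)}=\hat\Sigma_i^{-1/2}\tilde\theta_i^{(r)}$.

**Step 2 (scores).** On each block $b\in\{1,2\}$, compute $R_i=(Y_i-X_i\tilde B_i)\hat\Sigma_i^{-1/2}$ and
$$\hat M_{b,i}^{(r)}=g_i\tilde\vartheta_i^{(r)\top}+W^{(r)\top}R_i/n_b .\tag{4}$$

**Step 3 (direction).** Put $Z^{(r)}=(\hat M_{1,i}^{(r)\top}g_i)_i\in\mathbb R^{km}$. Let $u^{(r)}=(u_i^{(r)})_i$ be a unit vector whose span contains $Z^{(r)}$.

**Step 4 (screening).** With $x_0=L+\sqrt L$, compute
$$T_r=\sum_ia_i^\top\hat M_{2,i}^{(r)}u_i^{(r)},\qquad t=(1+5\delta)\sqrt{2x_0/(\gamma n_2)} .$$
Let $\hat S=\{r:|T_r|>t\}$. If this set has more than $s$ elements, keep the $s$ with the largest $|T_r|$.

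**Step 5 (output).** Set $\hat\theta_i^{(r)}=\hat\Sigma_i^{1/2}Z_i^{(r)}\mathbf 1\{r\in\hat S\}$. Reset $\hat B_i$ to zero if $\|\hat B_i\|_F>n^2$.

Step 3 correlates each platform's residuals with its own readings $W^{(r)}g_i$, as the composite likelihood does. Step 4 correlates them with $W^{(r)}a_i$, a combination of the readings of all platforms. The first choice controls the total variance, and the second controls the variance in every single direction.

## 3. Theoretical Property

Limits are taken as $n\to\infty$, and $p,s,k,m,G$ may all depend on $n$.

**Assumption 1.** *The $np$ vectors $(X_{1jr},\dots,X_{kjr})$ are independent $N_k(0,G)$, and $G$ is known. Equivalently, the $W^{(r)}$ are independent standard Gaussian matrices.*

**Assumption 2.** *The errors $(E_1,\dots,E_k)$ are independent of the designs and have the marginal laws in (1). The unknown $\Sigma_i$ have eigenvalues in $[C_1,C_2]$, for known constants $0<C_1<1<C_2$. The joint law of the errors is otherwise arbitrary.*

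**Assumption 3.** *We have $|S|\le s$ with $s\ge1$, and $\max_i\|B_i\|_F\le n$. Moreover, $p/s\to\infty$ and $\eta\to0$.*

The errors need not be jointly Gaussian. Since $\eta$ involves $k$ only through $\log k$, there may be far more platforms than objects. The bound on $\|B_i\|_F$ serves only to control the loss on a negligible event.

Let $\mathcal R$ be the minimax expected loss, for either PE or EE. The supremum is over all coefficients and error laws that these assumptions allow.

**Theorem 1.** *Under Assumptions 1–3,*
$$(1-o(1))\,\frac sn\max\Big\{km,\frac{2L}{\gamma}\Big\}\le\mathcal R\le(1+o(1))\,\frac sn\Big(\sqrt{km}+\sqrt{\frac{2L}\gamma}\Big)^2 .\tag{5}$$
*The estimator of Section 2.3 satisfies the upper bound. The lower bound already holds for a known, jointly Gaussian error law that is independent across objects.*

The two sides of (5) differ asymptotically by a factor of at most 4. They agree when $km\gamma/L\to\infty$, and also when $km\gamma/L\to0$, in which case
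$$\mathcal R\sim\frac{2s\log(p/s)}{n\,\gamma(G)}.$$
The risk per platform has order $(s/n)\{m+L/(k\gamma)\}$. This is the rate for independent platforms with $k$ replaced by $k\gamma$, so we call $k\gamma$ the *effective number of platforms*.

The rate is unchanged if the predictors are correlated with one another.

**Corollary 1.** *In Assumption 1, let the centered Gaussian design be independent across objects with $\operatorname{Cov}(X_{ijr},X_{i'jr'})=G_{ii'}\Psi_{rr'}$. Suppose that $\Psi$ is a known correlation matrix with eigenvalues in $[1/\kappa,\kappa]$, for a constant $\kappa$. Then (5) holds for EE, with the left side divided by $\kappa$ and the right side multiplied by $\kappa$.*

For support recovery, the norm $\|\cdot\|_G$ gives a sharp threshold in every direction of the coefficient vector. Put $\rho_n=(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$.

**Theorem 2.** *Let Assumptions 1–3 hold, let $km=o(\log p)$, and fix $\epsilon\in(0,1)$.*

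*(i) Some selector satisfies $P(\hat S=S)\to1$ uniformly over the models with*
$$\min_{r\in S}\|(\Sigma_i^{-1/2}\theta_i^{(r)})_i\|_G\ge(1+\epsilon)\rho_n .$$

*(ii) Let $\Theta\neq0$ be any sequence with $\|\Theta\|_G\le(1-\epsilon)\rho_n$. Let $S$ be a uniformly random set of size $s$, and let $\Theta^{(r)}=\Theta$ on $S$. There is a jointly Gaussian error law with $\Sigma_i=I_m$ under which every selector has $P(\hat S=S)\to0$, even if it knows $\Theta$ and this law.*

We now turn to MM-HLR. With $\Sigma_i=I_m$ known, it minimizes
$$\frac12\sum_i\|Y_i-X_iB_i\|_F^2+n\lambda_e\sum_r\|\Theta^{(r)}\|_1+n\lambda_g\sum_r\|\Theta^{(r)}\| .\tag{6}$$

**Theorem 3.** *Under Assumptions 1–3, let the rows of $(E_1,\dots,E_k)$ be independent $N(0,V_0\otimes I_m)$ vectors, for any correlation matrix $V_0$. Put $\omega=\lambda_{\max}(G\circ V_0)$. Let $|S|=s$, and let every entry of $\Theta^{(r)}$, $r\in S$, equal $c_n>0$, where $sc_n^2\to\infty$. Then*
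$$\inf\mathrm{PE}\ge(1-o_P(1))\,\frac{2\omega sL}n,$$
*where the infimum is over all $\lambda_e,\lambda_g\ge0$ and all minimizers of (6).*

The infimum is taken after the data are seen, so the theorem covers cross-validation and oracle tuning. When $V_0$ is the all-ones matrix, $\omega=\lambda_{\max}(G)$. In the worst case, MM-HLR therefore uses at most $k/\lambda_{\max}(G)$ effective platforms.

## 4. Examples

The following bounds are standard facts about the square-root measurement; see Ref. [15]. We include a short proof.

**Proposition 2.** *We have*
$$\max\{\lambda_{\min}(G),1/\lambda_{\max}(G)\}\le\min_i\{(G^{1/2})_{ii}\}^2\le\gamma\le(\operatorname{tr}G^{1/2}/k)^2 .$$
*In particular, $k\gamma=(\operatorname{tr}G^{1/2})^2/k$ if $G^{1/2}$ has a constant diagonal.*

The last expression was proposed in Ref. [21], in a different setting, as a measure of the effective number of tests.

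**Independent designs.** If $G=I_k$, then $\gamma=1$ and $\|\Theta\|_G=\|\Theta\|$. Unknown dependence between the errors costs nothing in the rate or in the threshold.

**Identical designs.** The financial analysis of Ref. [1] uses the same predictors on both platforms. For identical designs, $q=1$, $\gamma=1/k$ and $\|\Theta\|_G=\max_i\|\theta_i\|$. In the worst case, all platforms together recover a predictor no better than its best single platform.

**Equicorrelated designs.** Suppose that each platform reads a common latent predictor with independent noise, so that $G_{ii'}=\tau\in(0,1)$ for $i\neq i'$. Then
$$\gamma=\Big\{\frac{\sqrt{1+(k-1)\tau}+(k-1)\sqrt{1-\tau}}k\Big\}^2\ge1-\tau .$$
The rate for independent platforms thus survives arbitrary dependence. By contrast, if the errors have a fixed equicorrelation $\varrho>0$, Theorem 3 applies with $\omega=1+(k-1)\tau\varrho$. MM-HLR then exceeds the minimax risk by a factor of order at least $\min\{k,L/m\}$. Table 1 evaluates the two effective numbers.

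**Table 1.** The effective number of platforms $k\gamma$. The worst-case ceiling $k/\lambda_{\max}(G)$ for MM-HLR is in parentheses.

| $\tau$ | $k=2$ | $k=5$ | $k=20$ | $k=100$ |
|---|---|---|---|---|
| 0.5 | 1.87 (1.33) | 4.16 (1.67) | 13.90 (1.90) | 59.46 (1.98) |
| 0.9 | 1.44 (1.05) | 2.33 (1.09) | 5.27 (1.10) | 16.65 (1.11) |

## 5. Conclusions and Discussion

Under unknown dependence, $k$ platforms are worth $k\gamma(G)$ independent ones. The gain comes from the differences between their designs. Our estimator collects it by correlating each platform's residuals with the readings of the other platforms, which the composite likelihood score never does.

Our theorems assume Gaussian designs with known $G$ and a known sparsity bound. The constant in (5) is undetermined, within a factor of 4, when $km\gamma\asymp L$. Theorem 2 requires $km=o(\log p)$. Theorem 3 concerns the minimizer of (6), which is the object of the theory in Ref. [1], and does not cover the least squares refit used in their algorithm. A minimax theory for arbitrary fixed designs, starting from Proposition 1, remains open.

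## Appendix A. Theoretical Proofs

Throughout, $n$ is sufficiently large. We use Gaussian concentration [22] and the following three facts.

**(F1)** The singular values of an $N\times d$ standard Gaussian matrix, $d\le N$, lie within $\sqrt d+\sqrt{2x}$ of $\sqrt N$ with probability at least $1-2e^{-x}$ [23].

**(F2)** For independent standard normal $z_j$ and real $c_j$, we have $|\sum_jc_j(z_j^2-1)|\le2\|c\|\sqrt x+2\|c\|_\infty x$ with probability at least $1-2e^{-x}$. This is the sub-gamma tail bound [22], applied with $\log\mathbb Ee^{\lambda(z^2-1)}\le\lambda^2/(1-2|\lambda|)$ for $|\lambda|<1/2$.

**(F3)** Let $X$ have $N$ independent $N_p(0,\Psi)$ rows, where $\Psi$ has unit diagonal. With probability at least $1-c'e^{-cN}$, for universal $c,c'>0$, all $v\in\mathbb R^p$ satisfy [24]
$$\|Xv\|/\sqrt N\ge\|\Psi^{1/2}v\|/4-9\sqrt{\log p/N}\,\|v\|_1 .$$

**Lemma A1.** *The following hold.*

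*(i) $\|(AF_i)_i\|_\sharp\le\|A\|_F\max_i\|F_i\|$ for all conformable matrices.*

*(ii) $\|M\|_\sharp=\inf_{V\in\mathcal V}\|MV^{-1/2}\|_F$.*

*(iii) $\gamma=\min_{\|\Theta\|=1}\|\Theta\|_G^2$.*

*(iv) $\sum_i\|M_i^\top a_i\|^2\le\|M\|_\sharp^2/\gamma$ for all $M\in\mathbb R^{q\times km}$.*

**Proof of Lemma A1.** (i) Use $AF_iF_i^\top A^\top\preceq\|F_i\|^2AA^\top$ and $\sum_i\Pi_i=I$.

(ii) For $V\in\mathcal V$, the block columns $F_i$ of $V^{1/2}$ satisfy $F_i^\top F_i=I_m$. Part (i) with $A=MV^{-1/2}$ gives "$\le$".

Conversely, semidefinite duality [13] gives
$$\|M\|_\sharp^2=\inf\{\operatorname{tr}\Lambda:\Lambda\succ M_iM_i^\top\text{ for all }i\},$$
since both programs are strictly feasible. For such a $\Lambda$, put $K=M^\top\Lambda^{-1}M$. Its diagonal blocks satisfy $K_{ii}\prec I_m$, so $V=K+\operatorname{diag}(I_m-K_{ii})_i$ belongs to $\mathcal V$. From $K\preceq V$ we get $\|\Lambda^{-1/2}MV^{-1/2}\|\le1$, that is, $MV^{-1}M^\top\preceq\Lambda$. Taking traces gives "$\ge$".

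(iii) Apply the minimax theorem to the bilinear function $\sum_iw_ig_i^\top\Pi_ig_i$, where $w=(\|\theta_i\|^2)_i$ ranges over the simplex.

(iv) By Cauchy–Schwarz, $\|M_i^\top a_i\|^2\le\operatorname{tr}(M_i^\top\Pi_iM_i)/(g_i^\top\Pi_ig_i)$, and each denominator is at least $\gamma$. □

**Proof of Proposition 1.** The case $M=0$ is trivial. Otherwise, $U=((Y_i-X_iB_i^0)\Sigma_i^{-1/2})_i$ equals $\Xi V^{1/2}$ or $M+\Xi V^{1/2}$, with $\Xi$ standard Gaussian. For known $V$, the minimax error is $\Phi(-\|MV^{-1/2}\|_F/2)$ by the Neyman–Pearson lemma. Lemma A1(ii) then gives the lower bound.

For the upper bound, take a contractive $\phi$ with $\phi(M)=\|M\|_\sharp$. By Lemma A1(ii), $|\phi(\Xi V^{1/2})|\le\|\Xi\|_F$ for every $\Xi$. Hence $\phi(U)$ is Gaussian with variance at most 1 for every $V$. Reject $B^0$ when $\phi(U)>\|M\|_\sharp/2$. □

**Proof of Proposition 2.** The first inequality follows from $G^{1/2}\succeq\sqrt{\lambda_{\min}}\,I$ and $G^{1/2}\succeq G/\sqrt{\lambda_{\max}}$. For the second, put $f_i=(\Gamma\Gamma^\top)^{-1/2}g_i$. Then $(f_if_i^\top)_i$ is a split and $f_i^\top g_i=(G^{1/2})_{ii}$.

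For the third, take an optimal split, and let $F$ have columns $f_i=\Pi_ig_i/(g_i^\top\Pi_ig_i)^{1/2}$. Since $f_if_i^\top\preceq\Pi_i$, we have $\|F\|\le1$. Hence $k\sqrt\gamma\le\operatorname{tr}(F^\top\Gamma)\le\operatorname{tr}G^{1/2}$. □

Put $\vartheta^{(r)}=(\hat\Sigma_i^{-1/2}\theta_i^{(r)})_i$ and $D_i=(B_i-\tilde B_i)\hat\Sigma_i^{-1/2}$. Row $r$ of $D_i$ is $d_i^{(r)}=\vartheta_i^{(r)}-\tilde\vartheta_i^{(r)}$. On block $b$, define
$$F_i^{(r,b)}=R_i-X_i^{(r)}d_i^{(r)\top}=E_i\hat\Sigma_i^{-1/2}+\sum_{r'\ne r}X_i^{(r')}d_i^{(r')\top}.$$

**Lemma A2.** *For any $\alpha\in[0,1]$, there is an event $\mathcal A$ with $P(\mathcal A^c)\le e^{-20\ell}$ on which the following hold for all $i$.*

*(a) $\big|\|X_iv\|^2/n-\|v\|^2\big|\le\delta\|v\|^2$ for all $v$ with at most $\lceil s/\delta\rceil$ nonzero entries.*

*(b) $\|D_i\|_F\le\delta$, and the singular values of $\hat\Sigma_i^{1/2}\Sigma_i^{-1/2}$ lie in $[1-\delta,1+\delta]$.*

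*(c) $\|F_i^{(r,b)}\|\le(1+\delta)\sqrt{n_b}$ for all $r$ and $b\in\{1,2\}$.*

**Proof of Lemma A2.** Each statement involves one platform, so only marginal laws matter. We intersect $O(kp)$ events, each failing with probability $O(e^{-25\ell})$. Note that $s(m+\ell)/n_b\le\sqrt\eta$ for every block, and that $\eta^{1/4}=o(\delta)$.

Part (a) follows from (F1) and a union bound over supports, with error $O(\sqrt{s\ell/(\delta n)})=O(\delta^2)$. By (F1) again, the singular values of $E_i\Sigma_i^{-1/2}/\sqrt{n_b}$ on each block are $1+O(\eta^{1/4})$.

For (b), work on block 0. Put $\Delta=\tilde B_i-B_i$, and let $\|\Delta\|_{2,1}$ be the sum of its row norms. Gaussian concentration gives
$$\|E_i^\top X_i^{(r)}\|\le2\sqrt{C_2n_0}\,(\sqrt m+\sqrt{50\ell})\le n_0\lambda_0/2\quad\text{for all }r.$$
Comparing the objective at $\tilde B_i$ and at $B_i$ therefore yields
$$\|X_i\Delta\|_F^2/n_0+\lambda_0\|\Delta\|_{2,1}\le4\lambda_0\sqrt s\,\|\Delta\|_F .$$
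Apply (F3) to each column of $\Delta$ and use Minkowski's inequality. This gives
$$\|X_i\Delta\|_F/\sqrt{n_0}\ge\|\Delta\|_F/4-9\sqrt{\log p/n_0}\,\|\Delta\|_{2,1}\ge\|\Delta\|_F/8 .$$
Thus $\|\Delta\|_F$ and $\|X_i\Delta\|_F/\sqrt{n_0}$ are both $O(\lambda_0\sqrt s)=O(\eta^{1/4})$. The matrix $\hat\Sigma_i^{1/2}\Sigma_i^{-1/2}$ has the same singular values as $(E_i-X_i\Delta)\Sigma_i^{-1/2}/\sqrt{n_0}$. This proves (b), with $O(\eta^{1/4})$ in place of $\delta$.

For (c), condition on block 0. By Gaussian concentration, the sum over $r'\neq r$ has Frobenius norm at most $2\sqrt{n_b}\|D_i\|_F$, except with probability $e^{-n_b/2}$. Also $\|E_i\hat\Sigma_i^{-1/2}\|\le(1+O(\eta^{1/4}))\sqrt{n_b}$. □

The next lemma handles the unknown coupling by conditioning on all the errors. Let $\mathcal F_{r,b}$ be generated by all errors and all design variables except the block-$b$ rows of $W^{(r)}$. Let $\mathcal A_{r,b}\supseteq\mathcal A$ be the event that, for all $i$, (b) holds and (c) holds for this pair $(r,b)$. Then $\mathcal A_{r,b}\in\mathcal F_{r,b}$.

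**Lemma A3.** *Let $\phi$ be an $\mathcal F_{r,b}$-measurable contractive functional, and put $\zeta=\sqrt{n_b}\,\phi(\hat M_b^{(r)}-M(\vartheta^{(r)}))$. On $\mathcal A_{r,b}$, for all $x>0$,*
$$\mathbb E[\zeta^2\mid\mathcal F_{r,b}]\le(1+3\delta)^2,\qquad P(|\zeta|>h(x)\mid\mathcal F_{r,b})\le4e^{-x},$$
*where $h(x)=(1+3\delta)\sqrt{2x}+2\delta x/\sqrt{n_b}$. For $x\le n_b$, we have $h(x)\le(1+5\delta)\sqrt{2x}$.*

**Proof of Lemma A3.** Drop the indices $r,b$ and write $N=n_b$. The block $W$ is standard Gaussian and independent of $\mathcal F$. By (4),
$$\hat M_i-g_i\vartheta_i^\top=W^\top F_i/N+(W^\top W/N-I_q)\,g_id_i^\top .\tag{A1}$$
By Lemma A1(i) and (c), the linear map $W\mapsto\phi((W^\top F_i)_i)/\sqrt N$ has norm at most $1+\delta$. The first term of (A1) therefore contributes to $\zeta$ a centered Gaussian variable with variance at most $(1+\delta)^2$.

By Lemma A1(i) and (b), for symmetric $Q$ we can write $\phi((Qg_id_i^\top)_i)=\operatorname{tr}(JQ)$, with $J$ symmetric and $\|J\|_F\le\delta$. Let $c_l$ be the eigenvalues of $J$. The second term then contributes
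$$N^{-1/2}\sum_{j\le N}\sum_{l\le q}c_l(z_{jl}^2-1),$$
with independent standard normal $z_{jl}$. This has mean zero and variance at most $2\delta^2$. By (F2), its absolute value is at most $2\delta\sqrt x+2\delta x/\sqrt N$, except with probability $2e^{-x}$. Adding the two contributions proves the lemma. □

Both lower bounds involving $G$ use the following experiment. Given $\Theta\ne0$ and $\epsilon\in(0,1)$, use Lemma A1(ii) to choose $V\in\mathcal V$ such that $H=M(\Theta)V^{-1/2}$ satisfies
$$\|\Theta\|_G\le\|H\|_F\le(1+\epsilon)\|\Theta\|_G .\tag{A2}$$
Let the rows of $(E_1,\dots,E_k)$ be independent $N(0,V)$ vectors. Let $\Theta^{(r)}=\beta_r\Theta$ with $\beta\in\{0,1\}^p$. Then
$$(Y_1,\dots,Y_k)V^{-1/2}=\sum_r\beta_r\mu_r+\Xi,\qquad\mu_r=W^{(r)}H,\tag{A3}$$
with $\Xi$ standard Gaussian. Put $\nu=\sqrt n\|H\|_F$.

**Lemma A4.** *(i) $\max_r\|\mu_r\|_F^2\le(1+o_P(1))\nu^2$ and $\max_{r,r'}\|\mu_r-\mu_{r'}\|_F^2\le(2+o_P(1))\nu^2$.*

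*(ii) Let $y$ have independent, identically distributed centered Gaussian rows with covariance $\succeq I$, and let $y$ be independent of $(W^{(r)})_{r\in T}$. Given $y$, the variables $\langle y,\mu_r\rangle$, $r\in T$, are independent $N(0,\hat\nu^2)$, where $\hat\nu\ge(1-o_P(1))\nu$.*

**Proof of Lemma A4.** The map $W\mapsto\|WH\|_F$ has mean at most $\nu$ and Lipschitz constant at most $\nu/\sqrt n$. Since $\log p=o(n)$, Gaussian concentration and a union bound give (i).

In (ii), $\hat\nu^2=\|yH^\top\|_F^2$ has mean at least $\nu^2$. It is a sum of $n$ independent copies of a nonnegative Gaussian quadratic form, whose variance is at most twice its squared mean. Chebyshev's inequality completes the proof. □

**Proof of Theorem 1.** *Upper bound.* Put $\xi_r=T_r-\langle u^{(r)},\vartheta^{(r)}\rangle$. Since the span of $u^{(r)}$ contains $Z^{(r)}$,
$$\|\vartheta^{(r)}\|^2\le\|Z^{(r)}-\vartheta^{(r)}\|^2+\langle u^{(r)},\vartheta^{(r)}\rangle^2 .$$
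We apply this to the missed predictors $r\in S\setminus\hat S$. If $|\hat S|<s$, each of them has $|T_r|\le t$. If $|\hat S|=s$, they can be matched injectively to indices $r'\in\hat S\setminus S$, and then $|T_r|\le|T_{r'}|=|\xi_{r'}|$. In both cases,
$$\sum_r\|Z^{(r)}\mathbf 1\{r\in\hat S\}-\vartheta^{(r)}\|^2\le A_1+A_2+\big(t\sqrt s+\sqrt{A_3}+\sqrt{A_4}\big)^2,\tag{A4}$$
where
$$A_1=\sum_{r\in S}\|Z^{(r)}-\vartheta^{(r)}\|^2,\qquad A_2=\sum_{r\notin S}\|Z^{(r)}\|^2\mathbf 1\{|\xi_r|>t\},$$
$$A_3=\sum_{r\in S}\xi_r^2,\qquad A_4=\sum_{r\notin S}(|\xi_r|-t)_+^2 .$$

Each coordinate of $M\mapsto M_i^\top g_i$ is contractive. Lemma A3 on block 1 therefore gives
$$\mathbb E\big[\|Z^{(r)}-\vartheta^{(r)}\|^2\mathbf 1_{\mathcal A_{r,1}}\big]\le(1+3\delta)^2km/n_1 .$$
By Lemma A1(iv), the functional $M\mapsto\sqrt\gamma\sum_ia_i^\top M_iu_i^{(r)}$ is contractive. It is $\mathcal F_{r,2}$-measurable, as are $Z^{(r)}$ and $\mathcal A_{r,1}$. Since $a_i^\top g_i=1$, Lemma A3 on block 2 applies to $\zeta=\sqrt{\gamma n_2}\,\xi_r$.

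The function $h$ is subadditive, and $h(x_0)\le\sqrt{\gamma n_2}\,t$. Hence on $\mathcal A_{r,2}$, for all $y\ge0$,
$$P\big(\sqrt{\gamma n_2}\,(|\xi_r|-t)>h(y)\mid\mathcal F_{r,2}\big)\le4e^{-x_0-y}.$$
We use this with $y=0$ for $A_2$, and integrate it over $y$ for $A_4$. Since $pe^{-x_0}=o(s)$, we obtain
$$\mathbb E[A_1\mathbf 1_{\mathcal A}]\le(1+o(1))\frac{skm}{n_1},\qquad \mathbb E[A_2\mathbf 1_{\mathcal A}]=o\Big(\frac{skm}{n_1}\Big),$$
$$\mathbb E[(A_3+A_4)\mathbf 1_{\mathcal A}]=O\Big(\frac s{\gamma n_2}\Big)=o(st^2).$$

On $\mathcal A$, EE is at most $(1+\delta)^2$ times the left side of (A4), by (b). The reset in Step 5 cannot increase EE, because $(n^2-n)^2/C_2\ge n^2/C_1$. Also $\mathrm{PE}\le(1+\delta)\mathrm{EE}$ by (a). For either loss, the contribution of $\mathcal A$ to the risk is thus at most
$$(1+o(1))\,s\Big(\frac{km}{n_1}+\frac{2L}{\gamma n_2}\Big).$$
Since $n_1\ge\alpha(n-3n_0)$ and $n_2\ge(1-\alpha)(n-3n_0)$, this is bounded by the right side of (5).

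Finally, both losses are always $O\big(n^4\sum_i(1+\|X_i\|_F^2/n)\big)$. By Cauchy–Schwarz, $\mathcal A^c$ contributes $O(kpn^4e^{-10\ell})=o(1/n)$.

*Lower bound $2sL/(n\gamma)$.* By Lemma A1(iii), choose $\Theta$ with $\|\Theta\|_G^2=\gamma\|\Theta\|^2$. Choose $V$ as in (A2), and rescale $\Theta$ so that $\nu=(1-\epsilon)\sqrt{2L}$. Then
$$\|\Theta\|^2\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\frac{2L}{n\gamma}.\tag{A5}$$
Take $s$ disjoint groups of $\lfloor p/s\rfloor$ predictors. Independently in each group, activate one predictor chosen uniformly at random. This prior is allowed, since $\|B_i\|_F^2\le s\|\Theta\|_G^2\le2sL/n\to0$. For both losses, the Bayes estimator replaces $\beta$ by its posterior mean $\bar\beta$.

Fix a group with active predictor $r_*$, and reveal the active predictors of all other groups. By (A3), we then observe $y=\mu_{r_*}+\Xi$. The posterior probabilities $w_r$ in this group are proportional to $\exp(\langle y,\mu_r\rangle-\|\mu_r\|_F^2/2)$. The exponent at $r_*$ is
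$$\|\mu_{r_*}\|_F^2/2+\langle\Xi,\mu_{r_*}\rangle\le(1/2+o_P(1))\nu^2 .$$
By Lemma A4, the largest of the other exponents is at least
$$(1-o_P(1))\nu\sqrt{2L}-(1+o_P(1))\frac{\nu^2}2=\Big(\frac1{1-\epsilon}-\frac12-o_P(1)\Big)\nu^2 .$$
As $\nu\to\infty$, it follows that $w_{r_*}\to0$ in probability. The Bayes risk for this group's part of $\beta$ is then $1-\mathbb E\sum_rw_r^2=1-\mathbb Ew_{r_*}\to1$. Revealing information cannot increase the Bayes risk, so
$$\mathbb E\|\beta-\bar\beta\|^2\ge(1-o(1))s .$$
Together with (A5), and letting $\epsilon\downarrow0$, this proves the bound for EE.

For PE, note that $\beta-\bar\beta$ is an average of vectors $\beta-\beta'$ of norm at most $\sqrt{2s}$. Any two of them have a joint support of size at most $3s$. Under (a), therefore,
$$\|X_i(\beta-\bar\beta)\|^2/n\ge\|\beta-\bar\beta\|^2-2\delta s .$$
The failure of (a) contributes $o(s)$ to $\mathbb E\|\beta-\bar\beta\|^2$. Multiplying by $\|\theta_i\|^2$ and summing over $i$ gives the same bound for PE.

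*Lower bound $skm/n$.* Take independent errors with $\Sigma_i=I_m$, and fix $S$ with $|S|=s$. Put $c=(smn)^{-1/4}$. Give the active coefficients independent priors with density $c^{-1}\cos^2(\pi x/2c)$ on $[-c,c]$. Then $\|B_i\|_F^2\le smc^2\to0$, and the Fisher information of each prior is $\pi^2/c^2=o(n)$.

Condition on the designs and apply the van Trees inequality [25]. For each of the $km$ response columns, the Bayes mean squared error matrix of the $s$ active coefficients is at least $(X_{i,S}^\top X_{i,S}+\pi^2c^{-2}I)^{-1}$. Under (a), this is at least $(1-o(1))I/n$. The posterior mean is supported on $S$, so (a) shows that both Bayes risks are at least $(1-o(1))skm/n$. □

**Proof of Corollary 1.** For the upper bound, replace $t$ by $\sqrt\kappa\,t$. In (4), replace $W^{(r)}$ by
$$\sqrt\psi\,\bar W=\sum_{r'}(\Psi^{-1})_{rr'}W^{(r')},\qquad\psi=(\Psi^{-1})_{rr}\le\kappa .$$
On block $b$, the matrix $\bar W$ is standard Gaussian and independent of $\mathcal F_{r,b}$, and $W^{(r)}=\bar W/\sqrt\psi+\mathbb E[W^{(r)}\mid\mathcal F_{r,b}]$. Redefine
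$$F_i^{(r,b)}=E_i\hat\Sigma_i^{-1/2}+\mathbb E[X_i\mid\mathcal F_{r,b}]\,D_i .$$
Given block 0, the rows of the last term are independent Gaussian vectors with mean squared norm at most $\kappa\|D_i\|_F^2$. The proofs of Lemma A2(b,c) therefore apply, with constants depending on $\kappa$.

Identity (A1) holds with $\bar W$ in place of $W$ and its first term multiplied by $\sqrt\psi$. So Lemma A3 holds for $\zeta/\sqrt\kappa$. The proof of Theorem 1 for EE does not use (a), and it now gives $\kappa$ times the original bound.

For the lower bound, start from data with a design $X^0$ satisfying Assumption 1, with $B^0$ drawn from either prior above. By auxiliary randomization, write $\sqrt\kappa X^0=X+X'$, where $X$ and $X'$ are independent Gaussian designs with covariances $G\otimes\Psi$ and $G\otimes(\kappa I-\Psi)$. With $B=B^0/\sqrt\kappa$,
$$Y_i=X_iB_i+(X_i'B_i+E_i).$$
The new errors satisfy Assumption 2 with $\Sigma_i=I_m+o(1)$, because $\|B_i^0\|_F\to0$ under both priors. Any estimator $\hat B$ in the new model thus gives an estimator $\sqrt\kappa\hat B$ of $B^0$ with at most $\kappa(1+o(1))$ times its loss. □

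**Proof of Theorem 2.** (i) Run Steps 1 and 2 with $\alpha=0$, so that $n_2\sim n$. Put $\epsilon'=\epsilon/5$. Let $\mathcal N$ be an $\epsilon'$-net of the unit sphere of $\|\cdot\|_G$, with $|\mathcal N|\le(3/\epsilon')^{km}=p^{o(1)}$. For each $v\in\mathcal N$, choose a contractive $\phi_v$ with $\phi_v(M(v))=1$. Select $r$ when
$$\sqrt n\max_{v\in\mathcal N}\phi_v(\hat M_2^{(r)})>(1+2\epsilon')\sqrt{2\log p}.$$
Apply Lemma A3 with $x=(1+\epsilon')\log p$. The probability of any false selection is at most $P(\mathcal A^c)+4|\mathcal N|p^{-\epsilon'}\to0$.

For $r\in S$, choose $v\in\mathcal N$ within $\epsilon'$ of $\vartheta^{(r)}/\|\vartheta^{(r)}\|_G$. This choice depends on the data only through block 0. By (3), the norm $\|\Theta\|_G$ is nondecreasing in each $\|\theta_i\|$. Hence (b) gives
$$\phi_v(M(\vartheta^{(r)}))\ge(1-\epsilon')\|\vartheta^{(r)}\|_G\ge\frac{(1-\epsilon')(1+\epsilon)}{1+\delta}\rho_n\ge(1+3\epsilon'-o(1))\rho_n .$$
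Now apply Lemma A3 with $x=\log s+\sqrt{\log p}$. With probability tending to one, all of the at most $s$ deviations, multiplied by $\sqrt n$, are bounded by $\sqrt{2\log s}+o(\sqrt{\log p})$. Every $r\in S$ is then selected.

(ii) Use the experiment (A3). By (A2), $\nu\le(1-\epsilon^2)\sqrt n\rho_n$. Under the uniform prior, maximum likelihood maximizes $P(\hat S=S)$. Exchanging $r\in S$ for $r'\notin S$ changes the log-likelihood by
$$\langle\Xi,\mu_{r'}\rangle-\langle\Xi,\mu_r\rangle-\|\mu_r-\mu_{r'}\|_F^2/2 .$$
Apply Lemma A4 with $y=\Xi$. The maximum of $N$ independent standard normal variables is $\sqrt{2\log N}+O_P(1)$. The best exchange therefore gains at least
$$\nu\big\{(1-o_P(1))\sqrt n\rho_n-(1+o_P(1))\nu\big\}.$$
This is positive with probability tending to one, and then $S$ does not maximize the likelihood. □

**Proof of Theorem 3.** Let $\mathcal XB=(X_iB_i)_i$, with adjoint $\mathcal X^*$, and let $E=(E_i)_i$. Define
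$$K=\{z+z':\|z\|_\infty\le\lambda_e,\ \|z'\|\le\lambda_g\}\subset\mathbb R^{km},\qquad\rho=\lambda_g+\sqrt{km}\,\lambda_e .$$
The set $K$ lies in the Euclidean ball of radius $\rho$ and contains the cube $\|z\|_\infty\le\rho/\sqrt{km}$. Call $R$ *feasible* if $(\mathcal X^*R)^{(r)}/n\in K$ for all $r$.

For a minimizer $\hat B$, put $D=\mathcal X(B-\hat B)$, so that $\mathrm{PE}=\|D\|_F^2/n$. The optimality conditions for (6) state that the residual $E+D$ is feasible and that
$$\langle\mathcal XB-D,\ E+D-R\rangle\ge0\quad\text{for every feasible }R.\tag{A6}$$
Fix $\epsilon\in(0,1/2)$, and put $\rho_0=\sqrt{2\omega L/n}$ and $\rho_1=(1-2\epsilon)\rho_0$. We work under Lemma A2(a). None of the events below depends on $\lambda_e$ or $\lambda_g$.

*Case $\rho\le\rho_1$.* Let $w$ be a leading unit eigenvector of $G\circ V_0$, and let $e_i$ be the first column of $E_i$. Given $E$, the variables $\sum_iw_iX_i^{(r)\top}e_i/n$, $r\le p$, are independent centered Gaussians. Their common variance is $(1+o_P(1))\omega/n$, by Chebyshev's inequality as in Lemma A4.

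With probability tending to one, the number of them exceeding $(1-\epsilon)\rho_0$ is thus conditionally binomial with mean at least $pe^{-(1-\epsilon)L}=se^{\epsilon L}$. So, with probability tending to one, there is a set $T$ of $\lceil s/\epsilon^2\rceil$ such indices. For $r\in T$, feasibility of $E+D$ forces $\|(\mathcal X^*D)^{(r)}\|\ge n\epsilon\rho_0$. By (a),
$$n^2s\rho_0^2\le\sum_{r\in T}\|(\mathcal X^*D)^{(r)}\|^2\le(1+\delta)n\|D\|_F^2 .$$
Hence $\mathrm{PE}\ge s\rho_0^2/(1+\delta)$.

*Case $\rho>\rho_1$.* Put
$$v_i=nX_{i,S}(X_{i,S}^\top X_{i,S})^{-1}\mathbf 1_s,\qquad R_i^*=\rho_1v_i\mathbf 1_m^\top/\sqrt{km}.$$
Then $\|v_i\|^2\le2ns$, and $X_i^{(r)\top}v_i/n=1$ for $r\in S$. For $r\notin S$, this quantity is centered Gaussian given $X_{i,S}$, with variance $\|v_i\|^2/n^2$. Since $s\ell=o(n)$, all these quantities lie in $[-1,1]$ with probability tending to one. Then $R^*$ is feasible, and (A6) gives
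$$\langle\mathcal XB,R^*-E\rangle\le\|D\|_F\big(\|\mathcal XB\|_F+\|R^*-E\|_F\big).\tag{A7}$$

We evaluate the terms using $\|B\|_F^2=skmc_n^2$. First, $\langle\mathcal XB,R^*\rangle=n\sqrt s\rho_1\|B\|_F$. Second, $\langle\mathcal XB,E\rangle$ has mean zero and variance at most $n\omega\|B\|_F^2$, so it is smaller by a factor $O_P((sL)^{-1/2})$. Third, $\|\mathcal XB\|_F\le\sqrt{(1+\delta)n}\,\|B\|_F$.

Finally, $\omega\le k$ gives $\|R^*\|_F^2\le4ksL\le nk$. Since $sc_n^2\to\infty$,
$$\|R^*-E\|_F=O_P(\sqrt{nkm})=o_P(\sqrt n\,\|B\|_F).$$
Substituting in (A7) gives $\mathrm{PE}\ge(1-o_P(1))s\rho_1^2$.

In both cases $\mathrm{PE}\ge(1-o_P(1))(1-2\epsilon)^2\,2\omega sL/n$, and $\epsilon$ is arbitrary. □
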